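# The Price of Robustness in Fair Influence Maximization under All Community Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Fair Influence Maximization (RFIM) seeks $k$ seeds whose fair influence is close to optimal under each of $l$ given community partitions. Prior work approximates the best robust ratio, but does not say how good that ratio is, or what can be guaranteed when the partition is entirely unknown. We answer both questions in the worst case, up to absolute constants, for welfare-based fairness under the Independent Cascade model. Let the network have $n$ nodes, let $N=n/k$, and let all communities share a fairness exponent $\alpha\in(0,1)$. Against all partitions, the unavoidable loss is $\Theta(N^{1-\alpha})$ for a seed set, $\Theta(N^{(1-\alpha)/(2-\alpha)})$ for a lottery over seed sets evaluated ex post, and $\Theta(N^{\alpha(1-\alpha)/(2-\alpha)})$ for a lottery evaluated ex ante. If each community may have its own unknown exponent in $(0,1)$, the three losses become $\Theta(N)$, $\Theta(N^{2/3})$ and $\Theta(N^{1/4})$. Each bound is attained by a randomized polynomial-time algorithm that uses $k$ seeds and never sees a partition. For lotteries we also find the tight dependence on $l$. Finally, for each fixed rational $\alpha$, we show that the approximation threshold of RFIM is $n^{1-\alpha}$ when the partitions are listed, and only $n^{\alpha(1-\alpha)}$ when all partitions count.

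**CCS Concepts:** • Information systems → Social networks; • Theory of computation → Approximation algorithms analysis.

**Additional Key Words and Phrases:** Fair Influence Maximization, Robust Optimization, Randomized Seeding, Hardness of Approximation

## 1 Introduction

Health campaigns and product launches often rely on a few well-placed people to pass a message on. Influence Maximization (IM) chooses $k$ such seeds to maximize the expected number of people reached [15]. Since this can leave whole communities out, Fair Influence Maximization (FIM) rewards a balanced spread. Its welfare-based formulation [19] values a community $C$ at $|C|\,u^{\alpha}$, where $u$ is the expected fraction of $C$ that is reached.

However, a population can be divided into communities in many ways. Gao and Ito [10] therefore introduced Robust Fair Influence Maximization (RFIM). Given $l$ partitions, RFIM maximizes the worst ratio $\rho(S)$ between the welfare of a seed set $S$ and the optimum for a partition. Their algorithm approximates the best ratio with about $k\ln l$ seeds. It needs the partitions to be listed, although the relevant attributes may be private or unforeseen. Admitting every partition does not help, since $\ln l$ is then of order $n\ln n$ and the budget exceeds the network.

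We ask for the **price of robustness**: how much welfare must be lost when nothing is known about the partition? We consider seed sets and lotteries over seed sets. A lottery is evaluated either *ex post*, by the expected welfare of the set drawn, or *ex ante*, by the welfare of the overall activation probabilities.

*Example 1.1.* Let $k=1$ and $\alpha=1/2$. The network has $n^{1/3}$ stars of $n^{1/3}$ nodes, each center activates its star, and the other nodes are isolated. Partition $P_i$ joins star $i$ with all isolated nodes and leaves the rest as singletons. The center of star $i$ is worth about $n^{2/3}$ under $P_i$, but only $n^{1/3}$ under the other partitions. An isolated seed is always worth about $n^{1/2}$, and a uniformly random center has the same order of value ex ante. No lottery improves on this order for all $P_i$, so a factor of order $n^{1/6}$ is lost. We show that, ex ante, no network forces a larger loss, even against all partitions.

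*Remark 1 (Scope).* We treat welfare-based fairness with exponents in $(0,1)$ and non-overlapping communities, under the Independent Cascade (IC) model. The prices are worst-case bounds over networks. We report no experiments.

Throughout, put
$$N=n/k,\qquad \Lambda=N^{\frac{1-\alpha}{2-\alpha}},\qquad \tau=\min\{1/2,\ \log_N l\}.$$

**Table 1. The price of robustness, up to absolute constants.** Setting $l=\infty$ gives the price against all partitions.

| Solution | Common exponent $\alpha$ | Community-specific exponents |
|---|---|---|
| Seed set ($l=\infty$) | $N^{1-\alpha}$ | $N$ |
| Lottery, ex post | $\min\{l,\Lambda\}$ | $\min\{l,N^{2/3}\}$ |
| Lottery, ex ante | $\min\{l,\Lambda\}^{\alpha}$ | $N^{\tau(1-\tau)}$ |

For $\alpha=1/2$, the three prices against all partitions are $N^{1/2}$, $N^{1/3}$ and $N^{1/6}$. For lotteries with a common exponent, the price stops growing at $l=\Lambda\le\sqrt N$. In the worst case, covering all remaining partitions costs only a constant factor more.

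Our contributions are as follows:

1. We prove matching upper and lower bounds for every entry of Table 1, with randomized polynomial-time algorithms that use $k$ seeds.
2. We give one lottery, built from greedy IM and uniform seeds, that knows neither the partition nor the exponents. Its ex-ante loss is $O(N^{3-2\sqrt2})=O(N^{0.172})$ for an unknown common exponent and $O(N^{1/4})$ for community-specific ones. Both bounds are optimal.
3. We show that, for seed sets and ex-ante lotteries with a common exponent, one large community plus singletons is the worst partition on every network, up to a factor of 14.
4. We determine the approximability of RFIM for each fixed rational $\alpha$. The threshold is $n^{1-\alpha}$ for listed partitions, where the hardness in [10] has exponent $1/4$. It is $n^{\alpha(1-\alpha)}$ for all partitions.

**Organization:** Section 2 discusses earlier work. Section 3 defines the problem and states the main bounds and hardness results. Section 4 gives the algorithms, Section 5 gives the matching instances, and Section 6 concludes. Proofs omitted from the text are in the appendix.

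## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [15] showed that influence is monotone and submodular, so greedy selection gives a $(1-1/e)$-approximation [18]. Reverse influence sampling [3] makes this fast. Feng, Fu and Guo [8] recently gave a fully polynomial randomized approximation scheme (FPRAS) for two-terminal reliability in directed graphs. We use it to estimate very small activation probabilities.

### 2.2 Fair Influence Maximization

Fish et al. [9] studied maximin fairness for individuals, and Tsang et al. [21] studied fairness for given groups. The welfare objective is due to Rahmattalabi et al. [19], and Rui et al. [20] gave a scalable algorithm for it. Becker et al. [2] introduced lotteries and ex-ante evaluation to FIM, for the maximin objective with known communities. Guo et al. [12] optimized a weighted sum over several known partitions.

### 2.3 Robust Influence Maximization

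He and Kempe [13] studied the worst-case ratio over several influence functions, using the saturation method of Krause et al. [16]. The closest work to ours is that of Gao and Ito [10], who carried this approach to partitions. Both papers prove hardness from gap set cover, and our reductions follow that pattern. To our knowledge, tight bounds on the best achievable ratio in RFIM have not been given before.

### 2.4 Group-Oblivious Decisions

Amanatidis et al. [1] bound the cost of not knowing the groups in metric voting, for different objectives. Goel and Meyerson [11] approximate all symmetric concave objectives at once, but a partition's welfare is not symmetric in the nodes.

Our $N^{2/3}$ bound uses the *stable lotteries* of Cheng et al. [5], who also compute them by multiplicative weights. Approximately stable lotteries exist for all monotone preferences [14]. Lemma 4.6 is a polynomial-time variant for submodular utilities, based on relative marginal gains in the spirit of [17]. Mixing a stable lottery with a uniform one is an idea from distortion in voting [7].

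## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and rational IC probabilities, and let $1\le k<n$. Write $x_v(S)$ for the probability that the seed set $S$ activates $v$. Each $x_v$ is monotone and submodular [15], with $x_v(\emptyset)=0$ and $x_v(S)=1$ for $v\in S$. For a vector $y\ge0$, let $y(C)=\sum_{v\in C}y_v$ and $\|y\|=y(V)$. Vectors are compared coordinatewise.

**Table 2. Frequently Used Notation**

| Notation | Description |
|---|---|
| $\mathrm{Inf}(S)$ | Expected spread $\lVert x(S)\rVert$ |
| $I^*$ | Maximum spread of $k$ seeds; $I^*\ge k$ |
| $W(y)$ | $\sum_v y_v^\alpha$, the welfare of the singleton partition |
| $W^*$ | Maximum of $W(x(S))$ over sets of $k$ seeds; $W^*\ge I^*$ |
| $U$ | A uniformly random set of $k$ nodes |

### 3.2 The Price of Robustness

#### 3.2.1 Scenarios

A *scenario* $\pi$ is a partition $P$ of $V$ with an exponent $a_C\in(0,1)$ for each $C\in P$. As in [10], define
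$$F_\pi(y)=\sum_{C\in P}|C|^{1-a_C}\,y(C)^{a_C},\qquad \sigma_\pi(S)=F_\pi(x(S)),\qquad \mathrm{OPT}_\pi=\max_{|T|\le k}\sigma_\pi(T).$$
The function $\sigma_\pi$ is monotone and submodular [19], hence subadditive. The scenario has *common exponent* $\alpha$ if every $a_C$ equals $\alpha$. We then identify it with $P$, and we drop the subscript when it is clear.

**Lemma 3.1.**

(a) $F$ is monotone and subadditive, and $F(cy)\ge cF(y)$ for $c\in[0,1]$.

(b) If $y\in[0,1]^V$, then $\|y\|\le F(y)\le n$.

(c) With a common exponent, $F(cy)=c^\alpha F(y)$ for $c\ge0$, and $W(y)\le F(y)\le n^{1-\alpha}\|y\|^\alpha$.

*Proof.* The map $z\mapsto z^a$ is increasing and subadditive, and $z\le z^a\le1$ on $[0,1]$. For (c), apply Jensen's inequality within communities and then across them. ∎

#### 3.2.2 Loss and Price

A *lottery* is a random set $S$ with $|S|\le k$, and its *mean vector* is $p=\mathbb E\,x(S)$. Its ex-post value is $\mathbb E\,\sigma_\pi(S)$, and its ex-ante value is $F_\pi(p)$.

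The *loss* of a solution against a family of scenarios is the supremum of $\mathrm{OPT}_\pi$ divided by the solution's value. For a seed set, the loss is $1/\rho(S)$. The *price* is the smallest achievable loss, in the worst case over all $n$-node networks and all families of at most $l$ scenarios.

**Theorem 3.2 (Price of Robustness).** *For all $1\le k<n$, $l\ge1$ and $\alpha\in(0,1)$, the price lies within absolute constant factors of the entry in Table 1. The seed-set row assumes $l=\infty$.*

Sections 4 and 5 prove the two directions. The next result explains why the partitions in Example 1.1 are the hard ones.

**Theorem 3.3 (Worst Partitions).** *Fix a network, a common exponent and a nonzero $p\in[0,1]^V$. Let $R_1$ be the maximum of $\mathrm{OPT}_P/F_P(p)$ over partitions consisting of one community of at least $n/2$ nodes and singletons. Then $\mathrm{OPT}_P\le14R_1F_P(p)$ for every partition $P$.*

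#### 3.2.3 Hardness

We next consider approximating the best seed set on a given instance. Fix a rational common exponent $\alpha\in(0,1)$ and constants $\varepsilon,\delta>0$ and $\beta\ge1$.

**Theorem 3.4 (Hardness for Listed Partitions).** *It is NP-hard to approximate RFIM within a factor $n^{1-\alpha-\varepsilon}$, even on edgeless graphs and with $(1-\delta)k\ln l$ seeds.*

**Theorem 3.5 (Hardness for All Partitions).** *When the family consists of all partitions, it is NP-hard to approximate RFIM within a factor $n^{\alpha(1-\alpha)-\varepsilon}$, even with $\beta k$ seeds.*

Theorem 4.1 matches both exponents. Theorem 3.4 strengthens the exponent $1/4$ of [10, Theorem 3.2] for every $\alpha<3/4$. For $\alpha>3/4$, Theorem 4.1 shows that hardness with exponent $1/4$ cannot hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Method

The algorithms in Sections 4.1–4.3 never see a partition. The stated constants assume exact greedy steps, and Section 4.5 removes this assumption.

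### 4.1 Seed Sets

Let $S_W$ be the greedy solution for the singleton partition, so that $W(x(S_W))\ge W^*/2$.

**Theorem 4.1.** *With a common exponent, $S_W$ has loss at most $2N^{1-\alpha}$, and so is a $2N^{1-\alpha}$-approximation for any family of partitions. For the family of all partitions, it is an $8N^{\alpha(1-\alpha)}$-approximation. With community-specific exponents, every set of $k$ nodes has loss at most $N$.*

### 4.2 Ex-Ante Lotteries

Run greedy IM beyond the budget, allowing repetitions once all gains are zero. Cut its output into consecutive blocks $B_1,B_2,\dots$ of $k$ picks. Let $S_j=B_1\cup\dots\cup B_j$, and let $g_j$ be the marginal gain of the last pick in $B_j$. By submodularity, the $g_j$ are nonincreasing, and for $|T|\le k$,
$$\mathrm{Inf}(S_j)\ge jk\,g_j,\qquad \mathrm{Inf}(S_j\cup T)-\mathrm{Inf}(S_j)\le k\,g_j. \tag{1}$$

If $g_j$ is small, a rival seed set reaches little beyond $S_j$, and uniform seeds compensate for that remainder. If $g_j$ is large, then $S_j$ has high welfare under every partition.

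**Lemma 4.2.** *Suppose that $p\ge c\,\mathbf 1/N$ and $p\ge c\,x(S_j)/\lambda$, where $0<c\le1\le\lambda$. Then, for every partition with common exponent $\alpha$,*
$$\frac{\mathrm{OPT}}{F(p)}\le\frac1c\left(\lambda^\alpha+\min\Big\{g_j^\alpha,\ \frac{\lambda^\alpha N^{1-\alpha}}{j\,g_j^{1-\alpha}}\Big\}\right).$$

The best prefix length depends on $\alpha$. Algorithm 1 avoids this dependence by weighting the blocks with a power law.

> **Algorithm 1** Greedy-Lottery$(G,k)$
> 1. Run greedy IM until the first block $h$ with $g_h\le h$.
> 2. For each $j\le h$, give $B_j$ probability $w_j/14$, where $w_j=j^{-5/6}h^{-1/6}$.
> 3. Give $B_1$ an additional probability of $1/14$.
> 4. With the remaining probability, return $U$.

Since $\sum_{j\le h}w_j\le6$, the set $U$ receives probability at least $1/2$. By (1), $h\le\lceil\sqrt N\rceil$.

**Theorem 4.3.** *Against all partitions:*

(a) *The lottery that returns $U$ with probability $1/2$, and otherwise a uniform block among the first $\lceil\Lambda\rceil$, has ex-ante loss at most $6\Lambda^\alpha$.*

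(b) *Algorithm 1 has ex-ante loss at most $70\Lambda^\alpha$ for every common exponent $\alpha\le4/5$, and at most $70N^{3-2\sqrt2}$ for every common exponent.*

(c) *Algorithm 1 has ex-ante loss at most $30N^{1/4}$ for community-specific exponents.*

The exponent $\alpha(1-\alpha)/(2-\alpha)$ has maximum $3-2\sqrt2$, attained at $\alpha=2-\sqrt2$. Hence Section 5.2 shows that (b) is optimal. These bounds also hold if $\mathrm{OPT}$ is replaced by the best ex-ante value of a lottery, because the properties of the rival vector used in the proofs survive averaging.

### 4.3 Ex-Post Lotteries

Ex post, a uniform seed set misses most small communities. The following lemma charges each community either to its individual members or to $U$.

**Lemma 4.4.** *For every scenario, every $y\in[0,1]^V$ and every real $b\in[1,N]$,*
$$F(y)\le\sum_{C\in P}b^{1-a_C}\sum_{v\in C}y_v^{a_C}+\frac{2N}{b}\,\mathbb E\,\sigma(U).$$

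**Theorem 4.5.** *With a common exponent, a fair coin between $S_W$ and $U$ has ex-post loss at most $4\Lambda$ against all partitions.*

With community-specific exponents, no single function can play the role of $W$. Instead we find a larger random set that serves most nodes at least half as well as any fixed rival does. Define the relative gain
$$\varphi_v(Q,u)=1-\frac{x_v(Q)}{x_v(Q\cup\{u\})},$$
taken to be $0$ if the denominator is $0$.

> **Algorithm 2** Stable-Seeding$(G,k)$
> 1. Set $m=\lceil N^{2/3}\rceil$, $M=mk$, $L=\lceil M^2\ln n\rceil$ and $\gamma=\sqrt{8\ln n/L}$.
> 2. For $t=1,\dots,L$:
>    - Let $\mu_t(u)\propto\exp\big(\frac{\gamma}{n}\sum_{t'<t}\hat D_{t'}(u)\big)$ for $u\in V$.
>    - Draw a list $Q_t$ of $M$ independent samples from $\mu_t$.
>    - For each $u$, estimate $D_t(u)=\sum_v\varphi_v(Q_t,u)$ by $\hat D_t(u)\in[0,n]$, with conditional expected absolute error at most $n/M$.
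> 3. Let $Q=Q_t$ for a uniform $t$, and cut $Q$ into $m$ blocks of $k$ entries.
> 4. Return a uniform block with probability $1/2$, and $U$ otherwise.

**Lemma 4.6.** *For every $T$ with $|T|\le k$, the set $R=\{v:x_v(T)>2x_v(Q)\}$ satisfies $\mathbb E|R|\le8n/m$.*

**Theorem 4.7.** *Algorithm 2, viewed as a lottery over all its random choices, has ex-post loss at most $20N^{2/3}$ against all partitions with community-specific exponents.*

### 4.4 Short Lists

When the scenarios are listed, let $T_\pi$ be the greedy solution for $\pi$, so that $\sigma_\pi(T_\pi)\ge\mathrm{OPT}_\pi/2$.

**Theorem 4.8.** *For $l$ listed scenarios, a uniformly chosen $T_\pi$ has ex-post loss at most $2l$. With a common exponent, its ex-ante loss is at most $2l^\alpha$. If $l\le\sqrt N$, a fair coin between this lottery and Algorithm 1 has ex-ante loss at most $124N^{\tau(1-\tau)}$ for community-specific exponents.*

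This completes the upper bounds in Theorem 3.2.

### 4.5 Complexity

All the algorithms run in randomized polynomial time. They succeed with high probability, and only the constants change.

*Greedy IM.* Run it on the empirical spread of $O(n^3)$ sampled realizations. By Hoeffding's inequality and a union bound, with high probability every seed set is then estimated within $1/2$. With $g_j$ denoting the empirical gains, (1) holds with right-hand sides $jkg_j/2$ and $kg_j+1$, and $\mathrm{Inf}(B_1)\ge I^*/5$. The extra $1$ adds at most $n^{1-\alpha}\le F(p)/c$ in the proof of Lemma 4.2.

*Other steps.* Each $x_v(S)$ is a directed two-terminal reliability, with $S$ merged into one source. By [8, Theorem 1], it can be estimated with relative error $\xi$ in time polynomial in the input size and $1/\xi$. This gives relative error $\xi$ in $\sigma_\pi$ for any exponents. A small enough $\xi=\Theta(1/k)$ keeps the greedy sets $S_W$ and $T_\pi$ within a factor of 2 of optimal. It also gives additive error $O(\xi)$ in $\varphi_v$. So a small enough $\xi=\Theta(1/M)$, with failure probability $\xi$ per estimate, suffices for Algorithm 2 after clipping to $[0,1]$.

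## 5 Worst-Case Instances

This section proves the lower bounds in Theorem 3.2. Under the partition $\{V\}$, every solution has loss at least 1. We may therefore assume that the bound being proved exceeds a constant, which makes the integers chosen below positive.

### 5.1 Seed Sets

Take the edgeless graph with $k\le n/2$. Given $S$, let $V\setminus S$ be one community and let the seeds be singletons. Then $\sigma(S)\le k$ and $\mathrm{OPT}\ge(n/2)^{1-\alpha}k^\alpha$, so the loss is at least $N^{1-\alpha}/2$. Choosing $\alpha$ with $N^\alpha\le2$ gives loss at least $N/4$.

### 5.2 Ex-Ante Lotteries

The remaining instances are *star forests*. There are $m$ groups $A_1,\dots,A_m$, each made of $k$ stars with $s$ nodes. Edges lead from centers to leaves and have probability 1 unless stated otherwise. The other nodes form a set $Z$ of isolated nodes. We always have $mks\le n/4$, and we use $m\le l$ scenarios.

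Every lottery has a group $A_i$ that receives at most $k/m$ seeds in expectation. For this group, when $m\le s$,
$$p(A_i\cup Z)\le sk/m+k\le2sk/m,\qquad\|p\|\le ks.$$
Let $P_i$ consist of the community $A_i\cup Z$ and singletons.

**Common exponent.** Take $s=\lfloor\Lambda/2\rfloor$ and $m=\min\{l,s\}$. Seeding the centers of $A_i$ gives $\mathrm{OPT}\ge(n/2)^{1-\alpha}(ks)^\alpha$. By Jensen's inequality, the singletons contribute at most $(mks)^{1-\alpha}(ks)^\alpha$ to $F(p)$. Since $(\Lambda^2/N)^{1-\alpha}=\Lambda^{-\alpha}$,
$$\frac{F(p)}{\mathrm{OPT}}\le2\Big(\frac2m\Big)^\alpha+2\Big(\frac{ms}N\Big)^{1-\alpha}\le4m^{-\alpha}+2\Lambda^{-\alpha}\le\frac{18}{\min\{l,\Lambda\}^{\alpha}}.$$

**Community-specific exponents.** Take $m=s=\lfloor N^\tau/2\rfloor$. Give the large community exponent $1-\tau$. Give the singletons exponent $1-\varepsilon$, where $n^\varepsilon\le2$, so that they contribute at most $n^\varepsilon(ks)^{1-\varepsilon}\le2ks$. Then
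$$\frac{F(p)}{\mathrm{OPT}}\le\frac{n^\tau(2k)^{1-\tau}+2ks}{(n/2)^\tau(ks)^{1-\tau}}=\frac{2}{s^{1-\tau}}+2\Big(\frac{2s}N\Big)^\tau\le10N^{-\tau(1-\tau)}.$$

### 5.3 Ex-Post Lotteries

Here the hard partitions have many communities of moderate size. We use the bound $\sigma(S)\le\sum_{u\in S}\sigma(\{u\})$.

**Common exponent.** Take $s=\lfloor\Lambda/2\rfloor$, $m=\min\{l,s\}$ and $b=\lceil N/\Lambda\rceil$, so that $b^{1-\alpha}\ge\Lambda$. In scenario $i$, each node of $A_i$ forms a community with $b-1$ isolated nodes, and all other nodes are singletons. This is possible because $ks(b-1)\le n/2$.

We have $\mathrm{OPT}\ge ksb^{1-\alpha}$. A seed is worth at most $sb^{1-\alpha}$ in $A_i$, at most $s$ in another group, and at most $b^{1-\alpha}$ in $Z$. For a group that receives at most $k/m$ seeds in expectation,
$$\frac{\mathbb E\,\sigma(S)}{\mathrm{OPT}}\le\frac1m+\frac1{b^{1-\alpha}}+\frac1s\le\frac9{\min\{l,\Lambda\}}.$$

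**Community-specific exponents.** Take $s=\lfloor N^{1/3}/2\rfloor$ and $m=\min\{l,s^2\}$, and give every edge probability $n^{-2}$. Choose disjoint sets $Z_0,\dots,Z_{s-1}\subseteq Z$ of $ks(s-1)$ nodes each. They fit because $ks^3\le n/8$.

In scenario $i$, each node of $A_i$ forms a community with $s-1$ nodes of $Z_{i\bmod s}$. These communities have exponent $a=1/(3\log_2n)$. All other nodes are singletons with exponent $1/2$. Seeding the centers of $A_i$ gives each of the $ks$ communities value at least $s(n^{-2}/s)^a\ge s/2$. Hence $\mathrm{OPT}\ge ks^2/2$.

A seed is worth at most $s^2$ in $A_i$, at most $s$ in $Z_{i\bmod s}$, and at most 2 elsewhere. Each $Z_j$ is used in at most $m/s+1$ scenarios. Averaged over $i$, every node is therefore worth at most $2+s^2/m\le3s^2/m$. So some scenario has $\mathbb E\,\sigma(S)\le3ks^2/m$, and the loss is at least
$$m/6\ge\min\{l,N^{2/3}\}/96.$$

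This completes the proof of Theorem 3.2. ∎

## 6 Conclusion and Future Work

We determined the worst-case cost of not knowing the partition in welfare-based FIM, for seed sets and for both kinds of lottery. Randomization lowers this cost by polynomial factors, and the optimal rates against all partitions need no community labels. We also found the approximation thresholds of RFIM for a fixed common exponent.

Three questions remain. The first is the price for seed sets as a function of both $k$ and $l$. The second is how well the best lottery on a given network can be approximated, for which Theorem 3.3 may help. The third is whether structured families, such as all cuts of a community hierarchy, have a much smaller price.

## Appendix A: Proofs for Section 3

For $p\in[0,1]^V$, let $H(p)$ be a set of $\lceil n/2\rceil$ nodes with the smallest coordinates, and let $\theta$ be the largest of these coordinates. At least $|H(p)|$ nodes have $p_v\ge\theta$. Hence
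$$|H(p)|^{1-\alpha}\,p(H(p))^\alpha\le|H(p)|\,\theta^\alpha\le W(p). \tag{2}$$

### A.1 Proof of Theorem 3.3

Fix $T$ with $|T|\le k$ and put $q=x(T)$. Define $\lambda$ by $\lambda^\alpha=2R_1$, and let $A=\{v:q_v>\lambda p_v\}$. Let $P'$ consist of $C=A\cup H(p)$ and singletons, and put $Y=|C|^{1-\alpha}q(A)^\alpha$.

We have $p(A)\le q(A)/\lambda$ and $|C|\le2|H(p)|$. By (2),
$$F_{P'}(p)\le|C|^{1-\alpha}\big(p(A)^\alpha+p(H(p))^\alpha\big)+W(p)\le\frac{Y}{2R_1}+3W(p).$$
Also $Y\le\mathrm{OPT}_{P'}\le R_1F_{P'}(p)$. Together these give $Y\le6R_1W(p)$, and so $n^{1-\alpha}q(A)^\alpha\le12R_1W(p)$.

Outside $A$ we have $q\le\lambda p$. For any partition $P$, Lemma 3.1 now gives
$$F_P(q)\le\lambda^\alpha F_P(p)+n^{1-\alpha}q(A)^\alpha\le14R_1F_P(p).\qquad∎$$

### A.2 Proof of Theorem 3.4

Consider set cover with $l$ elements and $m\ge2$ sets. It is NP-hard to distinguish instances with a cover of size $k$ from instances with no cover of size at most $(1-\delta)k\ln l$ [6]. We may assume that every element lies in some set and that $k\le\min\{l,m\}$.

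Create $M=m^c$ isolated copies of each set, where $c$ is a large constant, so that $n=m^{c+1}$. For each element $e$, partition $P_e$ has one community containing all copies of the sets that contain $e$. All other nodes are singletons. Then
$$M^{1-\alpha}\le\mathrm{OPT}_{P_e}\le n^{1-\alpha}k^\alpha\le mM^{1-\alpha}.$$

Given a cover of size $k$, seed one copy of each of its sets. This has value at least $M^{1-\alpha}$ under every $P_e$, so $\rho\ge1/m$.

Conversely, suppose $|S|\le m$ and the sets represented in $S$ miss an element $e$. Then $\sigma_{P_e}(S)=|S|$, so $\rho(S)\le m/M^{1-\alpha}\le m^2/n^{1-\alpha}$.

Choose $c$ so that $m^3<n^\varepsilon$. On a yes-instance, an $n^{1-\alpha-\varepsilon}$-approximate solution $S$ must then either represent a cover or have more than $m$ nodes. In both cases we obtain a cover of size at most $|S|\le(1-\delta)k\ln l$, which decides the gap problem. ∎

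### A.3 Proof of Theorem 3.5

Use set cover as above, which is also NP-hard with the constant gap $\beta$. Let $n=(m+l)^c$ for a large constant $c$, and let $M=\lceil n^{1-\alpha}\rceil$. Create one node for each set and $M$ leaves for each element. Each set node has edges of probability 1 to all leaves of its elements. The remaining nodes are isolated, and for large $c$ they number at least $n/2$.

If $S$ is a cover of size $k$, it activates all $lM$ leaves. Then $x(T)\le x(S)+\mathbf 1_T$ for every $T$. For every partition and every $|T|\le k$,
$$\sigma(T)\le\sigma(S)+n^{1-\alpha}k^\alpha\le\sigma(S)+lM\le2\sigma(S).$$
Thus $\rho(S)\ge1/2$.

Conversely, suppose $|S|\le m$ and the set nodes in $S$ miss an element $e$. Join the leaves of $e$ and all isolated nodes into one community, and leave the rest as singletons. The only active nodes in that community are seeds, so
$$\sigma(S)\le n^{1-\alpha}m^\alpha+m+lM\le2(m+l)M.$$
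Seeding a set that contains $e$ gives $\mathrm{OPT}\ge n^{1-\alpha}M^\alpha/2$. Hence $\rho(S)\le8(m+l)\,n^{-\alpha(1-\alpha)}$. Choose $c$ with $16(m+l)<n^\varepsilon$ and conclude as in A.2. ∎

## Appendix B: Proofs for Section 4

We repeatedly use $\min\{X,Y\}\le X^{1-\alpha}Y^\alpha$.

### B.1 Proof of Theorem 4.1

By Lemma 3.1, for every partition,
$$\frac{\mathrm{OPT}}{\sigma(S_W)}\le\frac{2n^{1-\alpha}(I^*)^\alpha}{W^*}\le2\Big(\frac n{I^*}\Big)^{1-\alpha}\le2N^{1-\alpha}. \tag{3}$$
Since $\rho\le1$ for sets of at most $k$ seeds, the first claim follows.

Next take any $S$ with $|S|\le k$, and the partition formed by $H(x(S))$ and singletons. By (2), $\sigma(S)\le2W^*$. Placing $\min\{k,\lceil n/2\rceil\}\ge k/2$ seeds in $H(x(S))$ gives $\mathrm{OPT}\ge n^{1-\alpha}k^\alpha/2$. So, against all partitions, the best ratio $\rho^*$ satisfies
$$\rho^*\le\min\{1,\ 4W^*/(n^{1-\alpha}k^\alpha)\}.$$
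Combining this with (3),
$$\frac{\rho^*}{\rho(S_W)}\le8\min\Big\{\Big(\frac{I^*}k\Big)^\alpha,\Big(\frac n{I^*}\Big)^{1-\alpha}\Big\}\le8N^{\alpha(1-\alpha)}.$$
The last claim follows from Lemma 3.1(b). ∎

### B.2 Proof of Lemma 4.2

For $|T|\le k$, put $r=x(S_j\cup T)-x(S_j)\ge0$. Then $x(T)\le x(S_j)+r$, and $\|r\|\le kg_j$ by (1). Therefore
$$\sigma(T)\le\sigma(S_j)+n^{1-\alpha}(kg_j)^\alpha.$$
The two hypotheses give
$$F(p)\ge c\,n^{1-\alpha}k^\alpha,\qquad F(p)\ge c\lambda^{-\alpha}\sigma(S_j)\ge c\lambda^{-\alpha}jkg_j.$$
Thus $\sigma(S_j)\le\lambda^\alpha F(p)/c$. Dividing $n^{1-\alpha}(kg_j)^\alpha$ by each lower bound on $F(p)$ gives the two terms of the minimum. If $g_j=0$, the minimum is read as $0$. ∎

### B.3 Proof of Theorem 4.3

Recall that $N^{1-\alpha}=\Lambda^{2-\alpha}$, that $\mathbb E\,x(U)\ge\mathbf 1/N$, and that $\sum_{i\le j}x(B_i)\ge x(S_j)$.

(a) Apply Lemma 4.2 with $c=1/2$ and $j=\lambda=\lceil\Lambda\rceil\le2\Lambda$. If $g_j\le\Lambda$, the first term of the minimum is at most $\Lambda^\alpha$. Otherwise the second is at most $j^{\alpha-1}\Lambda\le\Lambda^\alpha$. The loss is at most $2(2\Lambda^\alpha+\Lambda^\alpha)$.

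(b) The weights $w_j$ decrease, so $p\ge w_j\,x(S_j)/14$ for $j\le h$. Also $p\ge x(S_1)/14$. We apply Lemma 4.2 with $c=1/14$ in three cases.

*Case 1: $\alpha\le4/5$ and $\Lambda\ge h$.* Take $j=\lambda=h$. Since $g_h\le h$, the loss is at most $28h^\alpha\le28\Lambda^\alpha$.

*Case 2: $\alpha\le4/5$ and $\Lambda<h$.* Here $h\ge2$. Take $\lambda=\Lambda$ and
$$j=\max\{1,\lfloor h(\Lambda/h)^{6/5}\rfloor\}<h.$$
Either $j=1$ or $w_j\ge1/\Lambda$, so the lemma applies. By the choice of $h$, we have $g_j\ge g_{h-1}>h-1\ge h/2$. Since $2-\alpha\ge6/5$,
$$j\,g_j^{1-\alpha}\ge\frac h2\Big(\frac\Lambda h\Big)^{2-\alpha}\Big(\frac h2\Big)^{1-\alpha}\ge\frac{N^{1-\alpha}}4.$$
The loss is at most $14(\Lambda^\alpha+4\Lambda^\alpha)=70\Lambda^\alpha$.

*Case 3: $\alpha>4/5$.* Take $j=\lambda=1$. The minimum is $\min\{g_1^\alpha,(N/g_1)^{1-\alpha}\}\le N^{\alpha(1-\alpha)}\le N^{0.16}$, so the loss is at most $28N^{0.16}$.

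Finally, $0.16<3-2\sqrt2$. With $z=2-\alpha$, the exponent of $N$ in $\Lambda^\alpha$ is $3-z-2/z\le3-2\sqrt2$.

(c) Let $q=x(T)$ with $|T|\le k$. For a community with exponent $a$, the weighted AM–GM inequality gives
$$|C|^{1-a}q(C)^a=N^{a(1-a)}\big(|C|N^{-a}\big)^{1-a}q(C)^a\le N^{a(1-a)}\big(|C|N^{-a}+q(C)\big). \tag{4}$$
We have $F(\mathbf 1/N)\le2F(p)$ and $I^*\le2\,\mathrm{Inf}(B_1)\le28\|p\|\le28F(p)$. Hence
$$\sum_C\big(|C|N^{-a_C}+q(C)\big)\le F(\mathbf 1/N)+I^*\le30F(p). \tag{5}$$
The claim follows since $a(1-a)\le1/4$. ∎

### B.4 Proof of Lemma 4.4

Fix a community $C$ with exponent $a$, and let $\psi(z)=\min\{z,z^a\}$. The variable $X=|U\cap C|$ has mean $\mu=|C|/N$, and $\mathbb EX^2\le\mu+\mu^2$. Hölder's inequality gives $\mu^{2-a}\le\mathbb EX^a\,(\mathbb EX^2)^{1-a}$. Therefore
$$\mathbb EX^a\ge\frac{\mu}{(1+\mu)^{1-a}}\ge\frac{\psi(\mu)}2.$$

Let $w=\sum_{v\in C}y_v^a$, so that $w\ge y(C)^a$ and $w\ge y(C)$. There are three cases.

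- If $|C|\le b$, then $|C|^{1-a}y(C)^a\le b^{1-a}w$.
- If $y(C)\ge|C|/b$, then $|C|^{1-a}y(C)^a\le b^{1-a}y(C)\le b^{1-a}w$.
- Otherwise $y(C)<|C|/b$ and $|C|/b>1$. Then $y(C)^a\le\psi(|C|/b)\le(N/b)\,\psi(\mu)\le(2N/b)\,\mathbb EX^a$.

Seeds are active, so $C$ contributes at least $|C|^{1-a}\,\mathbb EX^a$ to $\mathbb E\,\sigma(U)$. Summing over communities proves the lemma. ∎

### B.5 Proof of Theorem 4.5

Apply Lemma 4.4 to the activation vector of an optimal set, with $b=N^{1/(2-\alpha)}$. Then $b^{1-\alpha}=N/b=\Lambda$, and
$$\mathrm{OPT}\le\Lambda W^*+2\Lambda\,\mathbb E\,\sigma(U)\le2\Lambda\big(\sigma(S_W)+\mathbb E\,\sigma(U)\big).\qquad∎$$

### B.6 Proof of Lemma 4.6

*Step 1: a fresh sample gains little.* Let $u_1,\dots,u_{M+1}$ be independent samples from one distribution. Let $J$ be the set of all samples, and $J_{-i}$ the set of samples other than the $i$-th. By monotonicity and submodularity,
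$$x_v(J)-x_v(J_{-i})\le x_v(\{u_1,\dots,u_i\})-x_v(\{u_1,\dots,u_{i-1}\}).$$
Summing over $i$ gives $\sum_i\varphi_v(J_{-i},u_i)\le1$. By symmetry, each term has mean at most $1/(M+1)$. Conditioning on the earlier rounds, we obtain $\mathbb E\langle\mu_t,D_t\rangle\le n/M$.

*Step 2: every node gains little.* For any gains in $[0,n]$, the exponential-weights bound [4, Theorem 2.2] states that, for every $u$,
$$\frac1L\sum_t\hat D_t(u)\le\frac1L\sum_t\langle\mu_t,\hat D_t\rangle+n\sqrt{\frac{\ln n}{2L}}.$$
The last term is at most $n/M$. Take expectations and pay the estimation error once on each side. This gives $\mathbb E\sum_v\varphi_v(Q,u)\le4n/M$ for every $u$.

*Step 3: from nodes to sets.* For $v\in R$, let $\Delta_u=x_v(Q\cup\{u\})-x_v(Q)$ and $\Delta=\sum_{u\in T}\Delta_u$. Submodularity gives $\Delta\ge x_v(T)-x_v(Q)>x_v(Q)$. Hence
$$\sum_{u\in T}\varphi_v(Q,u)\ge\sum_{u\in T}\frac{\Delta_u}{x_v(Q)+\Delta}>\frac12.$$
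Summing over $v\in R$ and using Step 2, we get $\mathbb E|R|\le2k\cdot4n/M=8n/m$. ∎

### B.7 Proof of Theorem 4.7

Fix a scenario and an optimal set $T$. By the definition of $R$, we have $x(T)\le2x(Q)+\mathbf 1_R$. Apply Lemma 4.4 to $\mathbf 1_R$ with $b=N^{1/3}$:
$$\mathrm{OPT}\le2\sigma(Q)+N^{1/3}|R|+2N^{2/3}\,\mathbb E\,\sigma(U).$$
Let $B$ be the uniform block of $Q$. Subadditivity gives $\mathbb E\,\sigma(Q)\le m\,\mathbb E\,\sigma(B)\le2N^{2/3}\,\mathbb E\,\sigma(B)$. By Lemma 4.6 and $\sigma(U)\ge k$,
$$N^{1/3}\,\mathbb E|R|\le8kN^{2/3}\le8N^{2/3}\,\mathbb E\,\sigma(U).$$
Thus $\mathrm{OPT}\le10N^{2/3}\big(\mathbb E\,\sigma(B)+\mathbb E\,\sigma(U)\big)$, which is $20N^{2/3}$ times the ex-post value. ∎

### B.8 Proof of Theorem 4.8

Each $T_\pi$ is drawn with probability at least $1/l$. This gives the ex-post bound, and the first ex-ante bound follows from Lemma 3.1(c).

For the last claim, note that $l=N^\tau$. Let $p$ be the mean vector of Algorithm 1, let $p'$ be that of the mixture, and put $q=x(T_\pi)$. Then $p\le2p'$ and $q\le2l\,p'$.

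A community with $a_C\le1-\tau$ has value at $q$ at most $(2l)^{a_C}\le2N^{\tau(1-\tau)}$ times its value at $p'$. Every other community has $a_C>1-\tau\ge1/2$, and so $a_C(1-a_C)\le\tau(1-\tau)$. By (4) and (5), those communities contribute at most $60N^{\tau(1-\tau)}F(p')$ in total. Hence
$$\mathrm{OPT}_\pi\le2F(q)\le124N^{\tau(1-\tau)}F(p').\qquad∎$$
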